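# A Geometric-Mean Law for Differentially Private Over-the-Air Federated Distillation with Low-Rank Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated distillation (FD) sends $K^2$ symbols per round for $K$ classes, whatever the model size. We ask how much test accuracy this exchange can buy under differential privacy (DP), and whether any other protocol can buy more. In our setting, devices have unrelated feature spaces, $B$ samples each, and arbitrary well-specified model classes of $D$ bits. They share only an unknown bounded label embedding of constant rank. Let $\log_2B\le D\le c_0K$ for a small constant $c_0$, let $\varepsilon\le1$, and let $\delta$ be small relative to the inverse total sample size. When the number of devices lies between a polynomial threshold and order $2^{D/2}$, we prove that the minimax squared error is $\Theta(\min\{1,\sqrt{DK}/B\})$. One round of FD attains it, using exhaustive local search. The lower bound allows unlimited rounds, bandwidth and private links. It requires information-theoretic privacy that survives the loss of either of two trusted components, such as either half of the Gaussian noise. Up to a logarithm, the rate is the geometric mean of the error $K/B$ of an isolated device and the error $D/B$ attainable with a trusted curator.

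## I. Introduction

Federated learning lets wireless devices (WDs) train together through a parameter server (PS) without pooling their data [2]. Over-the-air computation aggregates their signals in the channel [3]. It also aggregates their noise, so that a single noise term provides differential privacy (DP) to all of them [4].

Federated distillation (FD) replaces model updates by class-averaged model outputs [5]. Hu, Yan and Zhang [1] combined it with over-the-air DP. They bounded the gradient norm of the training loss and optimized the transceivers and the number of rounds against that bound. Their motivation is that a signal of dimension $K^2$ should be cheaper to send and to protect than a large model. A bound on training gradients leaves two basic questions open. Does the exchange let a WD predict better than it could alone? Could more rounds, more bandwidth or a different protocol do better?

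Existing theory addresses other settings. Statistical analyses of distillation treat kernel regression [6], [7] or rely on a public probe set [7], [8]. Private personalization [9], [10] uses a trusted server, and its aggregation-based algorithms assume a linear personal part. On the converse side, hybrid arguments give strong lower bounds for one round of shuffling [11], [12] and for non-interactive multi-server protocols [13]. Such bounds need not survive interaction: with an honest majority, two rounds of shuffling simulate a trusted curator [14].

There are two difficulties. First, a WD with fewer samples than classes cannot train an accurate classifier, yet its outputs must carry useful knowledge. Second, a converse must handle WDs that reuse their data over many adaptive rounds. After one superposed transmission their datasets are no longer conditionally independent, so arguments for public blackboard protocols [15] do not apply directly.

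This paper answers both questions when the WDs share a low-rank label structure and are sufficiently numerous. The contributions are as follows.

1. We give a one-round over-the-air FD scheme with error $O(\sqrt{DK}/B)$, plus a term that vanishes as the number of WDs grows. It applies to arbitrary well-specified $D$-bit model classes with $\log_2B\le D\le c_0K$.
2. We prove a matching converse for all protocols with *shared trust* (Definition 2), for $\varepsilon\le1$, small $\delta$ and up to order $2^{D/2}$ WDs. The main tool is a hybrid inequality whose loss does not depend on the number of rounds.
3. We show that isolated WDs have error about $K/B$, while a private trusted curator with enough WDs reaches $D/B$. FD therefore gives an unbounded collaboration gain, and shared trust has a cost that polynomially many WDs cannot remove.

## II. System Model

### A. FD System

There are $M$ WDs with independent datasets. WD $i$ holds a dataset $\mathcal B_i$ of $B\ge8$ i.i.d. samples $(u,v)$. The feature $u$ lies in a space $\mathcal U_i$ specific to that WD, and the label $v$ lies in $[K]=\{1,\dots,K\}$. The feature distributions are arbitrary and unknown. There is no public dataset.

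- ***Assumption 1 (shared label embedding):*** An unknown matrix $W$, with rows $w_k^\top$, belongs to
$$\mathcal W=\{W\in\mathbb R^{K\times r}:\ W^\top W=KI_r,\ \|w_k\|\le\mu\ \ \forall k\}.$$
- ***Assumption 2 (local models):*** WD $i$ knows a class $\mathcal H_i$ of at most $2^D$ encoders $g:\mathcal U_i\to\mathbb R^r$ with $\|g(u)\|\le\mu$. For an unknown $g_i^\star\in\mathcal H_i$,
$$p_i(k\mid u)=\langle w_k,g_i^\star(u)\rangle/K.\tag{1}$$

For example, the classes may form $r$ unknown superclasses of equal size, with the feature informative only about the superclass. Then $\mu=\sqrt r$. The integer $D$ counts the bits of the encoder that remain to be learned, and the architecture is unrestricted. The regime of interest is $D\ll K$, as with a small personal adapter and a large vocabulary.

The parameters $r$ and $\mu$ are known. Assumptions 1 and 2 imply $r\le\mu^2$ and $p_i(k\mid u)\le\mu^2/K$. Throughout, $c,C,c_0,C_0$ are positive constants depending only on $\mu$, and $c,C$ may change between lines. For matrices, $\|\cdot\|$ is the operator norm.

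After communicating, WD $i$ forms a predictor $\hat F_i:\mathcal U_i\to\mathbb R^K$ of $Kp_i(\cdot\mid u)$ and keeps it locally. The test error and the risk are
$$\mathcal L_i(F)=\frac1K\,\mathbb E_u\|F(u)-Wg_i^\star(u)\|^2,\qquad \mathcal R=\frac1M\sum_{i=1}^M\mathbb E\,\mathcal L_i(\hat F_i).\tag{2}$$
By the Cauchy–Schwarz inequality, $\mathcal L_i(F)$ bounds $\mathbb E_u\|F(u)/K-p_i(\cdot\mid u)\|_1^2$.

### B. Communication and DP Model

The *parties* are the WDs and finitely many helpers without data, such as the PS and the sources of noise. Each party has independent private randomness. A protocol runs for any finite number of rounds.

In each round, a party may send private messages to other parties and a signal of any length over the multiple-access channel. Both may depend on everything it has seen. The sum of the received signals is announced to all parties. Fading gains are public and are absorbed into the signals. The *view* of a set of parties consists of their data, their randomness and everything they receive.

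***Definition 1:*** A randomized mechanism $\mathsf M$ is $(\varepsilon,\delta)$-DP if $\Pr\{\mathsf M(\mathcal B)\in O\}\le e^\varepsilon\Pr\{\mathsf M(\mathcal B')\in O\}+\delta$ for all events $O$ and all datasets $\mathcal B,\mathcal B'$ that differ in one sample.

***Definition 2:*** A protocol is *$(\varepsilon,\delta)$-DP with shared trust* if there are disjoint nonempty sets of parties $\mathcal A_1,\mathcal A_2$, called anchors, such that:

- the anchors together contain at most $2M/3$ WDs;
- for every WD $j$ outside the anchors and each $a\in\{1,2\}$, the view of all parties outside $\mathcal A_a\cup\{j\}$ is $(\varepsilon,\delta)$-DP as a function of $\mathcal B_j$, whatever the other datasets are.

Thus either anchor alone suffices to protect a WD. The definition covers the following cases.

*1) Over-the-air Gaussian mechanisms.* Suppose only the multiple-access channel is used, and normalize the total channel and artificial noise of each round to $\mathcal N(0,I)$. Suppose each received data signal has $\ell_2$ sensitivity at most $\Delta_t$ in round $t$, for every history, and $\sum_t\Delta_t^2\le2\rho$. Write the noise as the sum of two independent halves, and take their sources as the anchors. The relevant view exposes the signal of WD $j$ only through noise $\mathcal N(0,I/2)$. By the composition and conversion rules for concentrated DP [16], Definition 2 holds with
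$$\varepsilon=2\rho+\sqrt{8\rho\ln(1/\delta)}.\tag{3}$$
Calibrating the superposed noise to a sensitivity bound is the design principle of [1], [4].

*2) Collusion-resistant protocols.* Suppose $M\ge3$ and a protocol is DP against all helpers together with any $2M/3$ WDs. Then any two disjoint sets of $\lfloor M/3\rfloor$ WDs are anchors. The protocol may use secret sharing and arbitrary noise.

*3) Two servers.* If privacy holds whenever one of two servers stays out of the coalition, the servers are anchors.

The definition does not cover a single trusted curator, protocols that need an honest majority, or privacy that holds only against computationally bounded observers.

### C. Over-the-Air Knowledge Aggregation

We now describe the proposed scheme. Let $n=\lfloor B/8\rfloor$. Each WD takes disjoint parts $I_1,I_2$ of its dataset of size $2n$, and $I_3,\dots,I_6$ of size $n$.

**Step 1: Encoder selection.** Let $\mathcal F_i$ contain the functions $f=\langle a,g\rangle$, where $g\in\mathcal H_i$ and $a$ ranges over a minimal $(1/B)$-net of the unit sphere of $\mathbb R^r$. For $\ell=1,2$, draw an independent Poisson number with mean $n$ and keep that many samples of $I_\ell$, capped at $2n$. From the kept samples compute
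$$\hat m_\ell[k]=\frac1n\sum_bf(u_b)\mathbf 1\{v_b=k\}.$$
Partition $[K]$ into $J=\lceil C_0D\rceil$ groups $\mathcal K_1,\dots,\mathcal K_J$, each of size at most $2K/J$. This is possible when $D\le c_0K$. Put
$$Z_q(f)=JK\sum_{k\in\mathcal K_q}\hat m_1[k]\,\hat m_2[k].\tag{4}$$
This statistic measures how well $f$ agrees on pairs of samples with the same label.

Let $\hat N(f)$ be the square root of the positive part of the $\lceil J/(8\mu^2)\rceil$-th largest $Z_q(f)$. With $\hat{\mathbb E}$ denoting the average over $I_3$, select
$$\hat g_i\in\arg\min_{g\in\mathcal H_i}\max_{f\in\mathcal F_i}\Big\{\hat N(f)-2\mu\|\hat{\mathbb E}[fg]\|-\tfrac14\hat{\mathbb E}[f^2]\Big\}.\tag{5}$$
The rule seeks an encoder correlated with every function that detectably predicts the label.

**Step 2: Upload.** For $\ell=4,5$, let $H_\ell=\frac1n\sum_{b\in I_\ell}e_{v_b}\hat g_i(u_b)^\top$, where $e_k$ is the $k$-th basis vector of $\mathbb R^K$. The local model outputs the $K$ class scores $H_4\hat g_i(u)$. The local knowledge is
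$$X_i=H_5H_4^\top\in\mathbb R^{K\times K}.\tag{6}$$
Row $k$ is the average output on the class-$k$ samples of $I_5$, weighted by their frequency. The WDs invert their channels so that, with noise variance normalized to one, the PS receives
$$Y=\frac{\sqrt{\rho/2}}{\mu^2}\sum_{i=1}^MX_i+\Omega.\tag{7}$$
Here $\Omega$ has i.i.d. standard Gaussian entries and $\rho>0$ is a design parameter. The PS forms $\bar Y=(K\mu^2/M)\sqrt{2/\rho}\,Y$ and broadcasts
$$\hat W\in\arg\min_{W'\in\mathcal W}\big\|(I-W'W'^\top/K)\bar Y\big\|.\tag{8}$$

**Step 3: Distillation.** The rows $\hat w_k$ serve as per-class teachers. WD $i$ minimizes the distillation loss
$$\sum_{b\in I_6}\|Vg(u_b)-\hat w_{v_b}\|^2\tag{9}$$
over $g\in\mathcal H_i$ and $V$ in a minimal $(1/B)$-net of $\{V\in\mathbb R^{r\times r}:\|V\|\le1\}$. Its predictor is $\hat F_i=\hat WVg$.

## III. Theoretical Analysis and Problem Formulation

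### A. Learning Analysis

Write $\tau=\sqrt{DK}/B$, $\Sigma_i=\mathbb E_u[g_i^\star g_i^{\star\top}]$ and $A_i=\mathbb E_u[g_i^\star\hat g_i^\top]$.

***Lemma 1:*** Suppose Assumptions 1 and 2 hold and $\log_2B\le D\le c_0K$. For each $i$, with probability at least $1-C/B$,
$$a^\top\Sigma_ia\le C\big(\tau+\|A_i^\top a\|\big)\quad\text{for all unit }a\in\mathbb R^r.\tag{10}$$

*Proof:* See Appendix A.

The selected encoder therefore correlates with every direction whose energy exceeds a multiple of $\tau$. This is possible even when $B\ll K$, because $B$ samples contain about $B^2/K$ pairs with equal labels, and about $D$ such pairs suffice to search $2^D$ encoders for a strong direction. Related square-root effects are known for linear models [17], [18]. Rule (5) combines the median-of-means idea with minimum-distance selection [19].

***Theorem 1:*** Under the conditions of Lemma 1, the one-round scheme satisfies
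$$\mathcal R\le C\left(\frac{\sqrt{DK}}B+\sqrt\zeta\right),\qquad \zeta=\frac{K^{3/2}}{M\sqrt\rho}+\frac{1+K/B}{\sqrt M}.\tag{11}$$

*Proof:* See Appendix B.

No spectral gap is assumed, and the WDs need not be identically distributed. The two parts of $\zeta$ come from the Gaussian noise and from sampling. Neither depends on $D$.

### B. DP Analysis

For every dataset, $\|H_\ell\|_F\le\mu$ and hence $\|X_i\|_F\le\mu^2$. Each WD thus contributes energy at most $\rho/2$ to (7), and replacing its *entire* dataset moves its signal by at most $\sqrt{2\rho}$. This accounts for the dependence of $\hat g_i$ on the data, whereas the sensitivity calculation in [1] holds the local model fixed.

By (3), for $\varepsilon\le1$ and $0<\delta\le1/e$, the scheme is $(\varepsilon,\delta)$-DP with shared trust when
$$\rho=\frac{\varepsilon^2}{32\ln(1/\delta)}.\tag{12}$$
If a transmit power limit forces a smaller $\rho$, privacy is preserved and Theorem 1 applies with that value.

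### C. Problem Formulation

We optimize the whole protocol, including its signals, bandwidth and number of rounds:
$$\text{(P1)}\qquad \mathcal R^\star=\sup_{r,\{\mathcal U_i,\mathcal H_i\}}\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathcal R.$$
The infimum is over protocols satisfying Definition 2. The inner supremum is over embeddings, true encoders and feature distributions satisfying Assumptions 1 and 2.

## IV. Optimal Communication-Learning Co-design

To bound (P1) from below, we compare the real execution with one in which the labels are pure noise. The first step reduces this comparison to changing one WD at a time.

Order the parties into nonempty blocks $0,1,\dots,m+1$. Under a reference law $\mathbb Q$, the inputs of the blocks, meaning their data and randomness, are independent. For each $j\in[m]$, fix an alternative input law for block $j$ that is absolutely continuous with respect to its reference law. Let $\mathbb Q_j$ use the alternative law for block $j$ only. Let $\mathbb P$ use it for all $j\in[m]$. Write $\mathrm{TV}_S$ for the total variation distance between the laws of the view of the blocks in $S$.

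***Lemma 2:*** For every protocol,
$$\mathrm{TV}_{\{m+1\}}(\mathbb P,\mathbb Q)\le\sum_{j=1}^m\Big[\mathrm{TV}_{\{0,\dots,j-1\}}(\mathbb Q_j,\mathbb Q)+\mathrm{TV}_{\{j+1,\dots,m+1\}}(\mathbb Q_j,\mathbb Q)\Big].\tag{13}$$

*Proof:* See Appendix C.

In an ordinary hybrid argument, the blocks already changed can reveal the unknown parameter and steer later queries. In (13), every term is evaluated with all other blocks at their reference laws. The lemma serves the purpose of the one-round hybrids in [11]–[13] and of the blackboard inequality in [15]. Its proof uses the classical device of cutting a protocol into two parties [20].

Next we define the hard instances. They use parities, a standard source of hardness in private learning [12], [21]. Let $K=2d$ and write labels as $(l,z)\in[d]\times\{\pm1\}$. For $s\in\{\pm1\}^d$, set $w_{(l,z)}=(1,zs_l)$.

A feature is a blank symbol $\perp$ with probability $1-\pi$. Otherwise it is *informative* and uniform on $\mathbb F_2^{D-1}$. Put $\chi_\xi(u)=(-1)^{\langle\xi,u\rangle}$ and $\chi_\xi(\perp)=0$. All WDs use the class
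$$\mathcal H=\{(1,\chi_\xi):\xi\in\mathbb F_2^{D-1}\}\cup\{(1,0)\}.\tag{14}$$
Assumptions 1 and 2 hold with $r=2$ and any $\mu\ge\sqrt2$. Let $P_s$ be the law of a dataset generated by $(1,\chi_\xi)$ with uniform $\xi$. Let $P_0$ be the law generated by $(1,0)$, under which labels are uniform and independent of features.

***Lemma 3:*** Suppose $\beta:=2e^\varepsilon\pi B\le\sqrt{dD}/4$. Let $s$ have fixed values on a set $S\subseteq[d]$ with $|S|\le\beta$, and be uniform elsewhere. Every $(\varepsilon,\delta)$-DP mechanism $\mathsf M$ satisfies
$$\mathbb E_s\,\mathrm{TV}\big(\mathsf M(P_s),\mathsf M(P_0)\big)\le2\big(B\delta+2^{-D/2}\big).$$

***Theorem 2:*** Let $\mu\ge\sqrt2$, let $K$ be even, let $2\le D\le K$, and suppose
$$M\big(B\delta+2^{-D/2}\big)\le1/32.\tag{15}$$
For the class (14), every protocol that is $(\varepsilon,\delta)$-DP with shared trust has, on some instance,
$$\mathcal R\ge\frac1{48}\min\left\{1,\frac{\sqrt{DK}}{12e^\varepsilon B}\right\}.$$

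*Proof of Lemma 3 and Theorem 2:* See Appendix D.

***Corollary 1:*** Let $\mu\ge\sqrt2$, let $K$ be even, and let $\log_2B\le D\le c_0K$, $0<\varepsilon\le1$ and $\delta>0$. Take $\rho$ from (12). If (15) holds and
$$M\ge\max\left\{\frac{\sqrt K\,B^2}{D\sqrt\rho},\ \frac{B^2(B+K)^2}{D^2K^2}\right\},\tag{16}$$
then
$$\mathcal R^\star=\Theta\left(\min\left\{1,\frac{\sqrt{DK}}B\right\}\right).$$
One FD round of $K^2$ uplink symbols attains this rate.

*Proof:* Condition (16) gives $\zeta\le2\tau^2$, and the error of the scheme never exceeds $4\mu^2$. Apply Theorems 1 and 2. ∎

Conditions (15) and (16) are compatible once $D\ge C\log(KB/\varepsilon)$ and $\delta$ is a suitably small inverse polynomial. Within this range, extra rounds and extra bandwidth improve the worst-case error by at most a constant factor. Some exponential cap on $M$ is necessary, as shown at the end of Appendix B.

We finally compare (P1) with the two extremes of collaboration.

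***Proposition 1:*** Let $\mu\ge\sqrt2$, let $K$ be even, and let $2\le D\le K$ and $0<\varepsilon\le1$.

- Without communication, the minimax risk lies between $c\min\{1,K/B\}$ and $CK\ln(B)/B$.
- With a trusted curator who sees all data and broadcasts one $(\varepsilon,0)$-DP message, it lies between $c\min\{1,D/B\}$ and $C\big(D/B+K\ln(B)/(M\varepsilon)\big)$.

*Proof:* See Appendix E.

With enough WDs, a small constant error therefore takes about $K$ samples per WD in isolation, $\sqrt{DK}$ under shared trust, and $D$ with a curator. For example, let $D=K^{1/2}$ and $B=K^{0.9}$. An isolated WD has constant error, FD has error of order $K^{-0.15}$, and a curator reaches order $K^{-0.4}$. Since the curator is also private, the last gap is caused by the trust model.

## V. Conclusions

For low-rank label structure and the parameter range of Corollary 1, one round of class-wise over-the-air FD is minimax optimal among all protocols with shared trust. Its communication is independent of the model size. Its error, and that of every competing protocol, exceeds the curator's by a factor of order $\sqrt{K/D}$ once $B\ge\sqrt{DK}$ and the curator has enough WDs to reach $D/B$.

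The results are information-theoretic. We do not claim that (5), (8) and (9) can be solved efficiently, and we have not optimized the threshold (16). The optimal error for fewer WDs and for misspecified models remains open.

## Appendix A: Proof of Lemma 1

Drop the index $i$. Write $\|f\|^2=\mathbb E f^2$ and $N(f)=\|\mathbb E[fg^\star]\|$. By Chebyshev's inequality, the caps in Step 1 are active with probability at most $2/n$. We may therefore analyze uncapped Poisson samples.

Fix $f\in\mathcal F$. By Poisson splitting, the variables $\hat m_\ell[k]$ are independent over $\ell$ and $k$. Their means and variances satisfy
$$m_k=\frac{\langle w_k,\mathbb E[fg^\star]\rangle}K,\qquad \operatorname{Var}\hat m_\ell[k]=\frac{\mathbb E[f^2\mathbf 1\{v=k\}]}n\le\sigma^2:=\frac{\mu^2\|f\|^2}{nK}.$$
Hence the $Z_q$ are independent, with means $\theta_q=JK\sum_{k\in\mathcal K_q}m_k^2$. Assumption 1 gives
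$$\frac1J\sum_q\theta_q=N(f)^2,\qquad 0\le\theta_q\le2\mu^2N(f)^2.$$
So at least $J/(4\mu^2)$ groups have $\theta_q\ge N(f)^2/2$.

Since $J/n\le C\tau$ and $JK/n^2\le C\tau^2$,
$$\operatorname{Var}Z_q\le J^2K^2\sum_{k\in\mathcal K_q}(2m_k^2\sigma^2+\sigma^4)\le C\big(\tau\|f\|^2\theta_q+\tau^2\|f\|^4\big).$$
By Chebyshev's inequality, with probability at least $1-1/(16\mu^2)$,
$$|Z_q-\theta_q|\le4\mu\sqrt{\operatorname{Var}Z_q}\le\theta_q/2+C\tau\|f\|^2.\tag{17}$$
By Hoeffding's inequality, fewer than $J/(8\mu^2)$ groups violate (17), except with probability $\exp(-J/(128\mu^4))$. We have $|\mathcal F|\le2^D(3B)^r$ and $B\le2^D$. For large enough $C_0$, this statement therefore holds for all $f\in\mathcal F$ with probability at least $1-1/B$.

On that event, at least one of the $\lceil J/(8\mu^2)\rceil$ largest $Z_q$ obeys (17). Also, at least $\lceil J/(8\mu^2)\rceil$ groups obey both (17) and $\theta_q\ge N(f)^2/2$. These facts give, respectively, the upper and lower bounds in
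$$\tfrac12N(f)-C\sqrt\tau\|f\|\le\hat N(f)\le2\mu N(f)+C\sqrt\tau\|f\|.\tag{18}$$

The variable $f^2$ and the coordinates of $fg$ are bounded by $\mu^2$ and have variance at most $\mu^2\|f\|^2$. Apply Bernstein's inequality and a union bound, using $D/n\le C\tau$. With probability at least $1-1/B$, all $f\in\mathcal F$ and $g\in\mathcal H$ satisfy
$$\|(\hat{\mathbb E}-\mathbb E)[fg]\|+|(\hat{\mathbb E}-\mathbb E)[f^2]|\le C(\sqrt\tau\|f\|+\tau).\tag{19}$$

For $g=g^\star$, (18) and (19) bound the braces in (5) by
$$C(\sqrt\tau\|f\|+\tau)-\|f\|^2/4\le C\tau.$$
The maximum in (5) is thus at most $C\tau$ for $\hat g$ as well.

Now take $f=\langle a,g^\star\rangle$ with $a$ in the net. Then $N(f)\ge a^\top\Sigma a=\|f\|^2$ and $\mathbb E_u[f\hat g]=A^\top a$. Using (18) and (19) again,
$$C\tau\ge\tfrac14\|f\|^2-2\mu\|A^\top a\|-C(\sqrt\tau\|f\|+\tau).$$
Absorbing $C\sqrt\tau\|f\|$ into $\|f\|^2/8+C\tau$ proves (10) on the net. Passing to all unit vectors adds at most $C/B\le C\tau$. ∎

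## Appendix B: Proof of Theorem 1

We first record a standard least-squares bound. Let $\mathcal G$ be a finite family of predictors whose entries are bounded by $\mu^2$. Let $\hat F$ minimize, over $n$ independent samples, the average of
$$\psi(F;u,v)=\|F(u)\|^2/K-2F(u)[v].$$
Then
$$\mathbb E\,\mathcal L_i(\hat F)\le C\Big(\min_{F\in\mathcal G}\mathcal L_i(F)+\frac{\ln(2|\mathcal G|)}n\Big).\tag{20}$$
Indeed, $\psi(F)-\psi(Wg_i^\star)$ is bounded by $C$ and has mean $\mathcal L_i(F)$. Its second moment is at most $C\mathcal L_i(F)$, because $p_i(k\mid u)\le\mu^2/K$. By Bernstein's inequality, with probability at least $1-e^{-x}$, every such empirical mean is within $\mathcal L_i(F)/2+C(\ln(2|\mathcal G|)+x)/n$ of $\mathcal L_i(F)$. Integrating over $x$ gives (20).

*Aggregation.* Condition on all the encoders $\hat g_i$. Put $U=W/\sqrt K$ and $\Gamma=\frac1M\sum_iA_iA_i^\top$. At WD $i$, the matrices $H_4$ and $H_5$ are independent, with
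$$\mathbb EH_\ell=WA_i/K,\qquad \mathbb E\|H_\ell\|_F^2\le\mu^4/K+\mu^2/n.$$
Hence $\mathbb E[KX_i]=UA_iA_i^\top U^\top$ and $\mathbb E\|KX_i\|_F^2\le C(1+K/B)^2$. Write $\bar Y=U\Gamma U^\top+\Xi$. Independence across WDs and the bound $\mathbb E\|\Omega\|\le2\sqrt K$ yield
$$\mathbb E\|\Xi\|\le C\zeta.\tag{21}$$

*Teacher error.* Put $\hat U=\hat W/\sqrt K$ and $\Pi=I-\hat U\hat U^\top$. Since $W$ is feasible in (8), we have $\|\Pi\bar Y\|\le\|\Xi\|$, and so $\|\Pi U\Gamma U^\top\|\le2\|\Xi\|$. The matrix $R=U^\top\Pi U$ therefore satisfies $0\preceq R\preceq I$ and $\|R\Gamma\|\le2\|\Xi\|$. Its orthonormal eigenpairs $(\lambda_j,a_j)$ obey
$$\lambda_j\sqrt{a_j^\top\Gamma a_j}\le\sqrt{a_j^\top R\Gamma a_j}\le\sqrt{2\|\Xi\|}.\tag{22}$$

Apply (10) to each term of $\operatorname{tr}(R\Sigma_i)=\sum_j\lambda_ja_j^\top\Sigma_ia_j$. When (10) fails, use $\operatorname{tr}(R\Sigma_i)\le\mu^2$. Since $\frac1M\sum_i\|A_i^\top a\|\le\sqrt{a^\top\Gamma a}$, (21) and (22) give
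$$\frac1M\sum_i\mathbb E\operatorname{tr}(R\Sigma_i)\le C(\tau+\sqrt\zeta).\tag{23}$$

*Distillation.* For $F=\hat WVg$ we have $\psi(F;u,v)=\|Vg(u)-\hat w_v\|^2-\|\hat w_v\|^2$, so Step 3 is the minimization considered in (20). The part $I_6$ is independent of $\hat W$, and the family has log-cardinality at most $CD$.

The choice $g=g_i^\star$, $V=\hat U^\top U$ has error exactly $\operatorname{tr}(R\Sigma_i)$. Rounding $V$ to the net gives error at most $2\operatorname{tr}(R\Sigma_i)+2\mu^2/B^2$. Combining (20), (23) and $D/B\le\tau$ proves (11). ∎

*Exponentially many WDs.* Suppose each WD instead draws $\hat g_i$ uniformly from $\mathcal H_i$. Then (21) and (22) hold with
$$\Gamma=\frac1M\sum_i\mathbb E[A_iA_i^\top]\succeq\frac{2^{-D}}M\sum_i\Sigma_i^2.$$
For unit $a$, this gives $\frac1M\sum_ia^\top\Sigma_ia\le2^{D/2}\sqrt{a^\top\Gamma a}$. The same proof then yields $\mathcal R\le C(D/B+2^{D/2}\sqrt\zeta)$. Thus Theorem 2 cannot hold for all $M$.

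## Appendix C: Proof of Lemma 2

All expectations are under $\mathbb Q$. Let $V_j$ be the input of block $j$, and let $L_j=L_j(V_j)$ be the density of its alternative law with respect to its reference law.

For $0\le j\le m$, cut the parties between blocks $j$ and $j+1$. Let $\mathcal T_j$ be the $\sigma$-field generated by all messages crossing the cut and, in each round, the two sums of the signals sent from either side. Each side knows its own sum and the announced total. Hence $\mathcal T_j$ is determined by the view of either side.

The view of the right side is $\mathcal V_j=\sigma(V_{j+1},\dots,V_{m+1},\mathcal T_j)$. A smaller coalition sees less, so $\mathcal V_j\subseteq\mathcal V_{j-1}$.

Given $\mathcal T_j$, the inputs on the two sides are independent. To see this, reveal the elements of $\mathcal T_j$ in time order. Each is a function of the earlier elements and the inputs on one side. Conditioning on such a function preserves conditional independence.

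Define $\alpha_j=\mathbb E[L_1\cdots L_j\mid\mathcal V_j]$ and $\eta_j=\mathbb E(1-\alpha_j)_+$. Then $\eta_0=0$, and $\eta_m$ is the left side of (13). By conditional independence, $\alpha_j$ is $\mathcal T_j$-measurable. It is therefore also a function of the view of blocks $0,\dots,j$.

Since $L_j$ is $\mathcal V_{j-1}$-measurable, the tower property gives $\alpha_j=\mathbb E[\alpha_{j-1}L_j\mid\mathcal V_j]$. Thus
$$1-\alpha_j=\big(1-\mathbb E[L_j\mid\mathcal V_j]\big)+\mathbb E[(1-\alpha_{j-1})L_j\mid\mathcal V_j].$$
Taking positive parts and expectations, and using $L_j\ge0$,
$$\eta_j\le\mathrm{TV}_{\{j+1,\dots,m+1\}}(\mathbb Q_j,\mathbb Q)+\mathbb E\big[(1-\alpha_{j-1})_+L_j\big].$$

The last term is the expectation of $(1-\alpha_{j-1})_+$ under $\mathbb Q_j$. This variable lies in $[0,1]$ and is a function of the view of blocks $0,\dots,j-1$. Its expectation under $\mathbb Q_j$ is therefore at most
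$$\eta_{j-1}+\mathrm{TV}_{\{0,\dots,j-1\}}(\mathbb Q_j,\mathbb Q).$$
Summing over $j$ proves (13). ∎

## Appendix D: Proof of Lemma 3 and Theorem 2

*Proof of Lemma 3.* Draw $x=(x_1,\dots,x_B)$ from $P_0$, with $x_b=(u_b,l_b,z_b)$, and let $O=\mathsf M(x)$. Put $\Lambda=2e^\varepsilon$. We first truncate the posterior of $x$ one sample at a time, as in the max-information argument of [22].

Let $\kappa_b$ be the posterior probability of $x_b$ given $(O,x_{<b})$, divided by its prior probability. By Bayes' rule, $\kappa_b$ is the density of the law of $O$ given $x_{\le b}$ with respect to its law given $x_{<b}$. Averaging Definition 1 over the other samples shows that these two laws satisfy the $(\varepsilon,\delta)$ inequality. Hence
$$\Pr\{\kappa_b>\Lambda\mid x_{\le b}\}\le\frac{e^\varepsilon}\Lambda\Pr\{\kappa_b>\Lambda\mid x_{\le b}\}+\delta,$$
so this probability is at most $2\delta$.

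Let $\nu_O$ be the posterior of $x$ restricted, without renormalization, to the event that all $\kappa_b\le\Lambda$. Its mass $|\nu_O|$ satisfies $\mathbb E(1-|\nu_O|)\le2B\delta$. For every $I\subseteq[B]$ and every value $y_I$,
$$\nu_O\{x_I=y_I\}\le\Lambda^{|I|}P_0\{x_I=y_I\}.\tag{24}$$
This follows by summing out the coordinates from last to first. A coordinate outside $I$ contributes at most one, and a coordinate in $I$ contributes at most $\Lambda$ times its prior probability.

Let $L_s=dP_s/dP_0$. Since $L_s\ge0$, restricting the posterior can only decrease the integral of $L_s$. Therefore
$$\mathrm{TV}(\mathsf M(P_s),\mathsf M(P_0))=\mathbb E\big(1-\mathbb E[L_s\mid O]\big)_+\le2B\delta+\mathbb E_O\Big|\int(L_s-1)\,d\nu_O\Big|.\tag{25}$$

Let $E_I$ be the event that the features indexed by $I$ are all informative and sum to zero in $\mathbb F_2^{D-1}$. Expanding $L_s=\mathbb E_\xi\prod_b(1+z_bs_{l_b}\chi_\xi(u_b))$ gives
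$$L_s-1=\sum_{I\ne\emptyset}\mathbf 1_{E_I}\prod_{b\in I}z_bs_{l_b},\qquad P_0(E_I)=\pi^{|I|}2^{1-D}.$$

Square the integral in (25), using two copies $x,x'$, and average over $s$. The term indexed by $(I,I')$ has absolute value at most one. It vanishes unless $x\in E_I$, $x'\in E_{I'}$, and every index outside $S$ occurs an even number of times among the $|I|+|I'|$ label indices involved.

For $t$ independent uniform indices, the last condition has probability $\mathbb E\omega^t$, where
$$\omega=\frac1d\Big(|S|+\sum_{l\notin S}s_l\Big).$$
In particular, $\mathbb E\omega^t\ge0$. Under $P_0$ the labels are independent of the features. Applying (24) to both copies, and then $\binom{2B}t\le(2B)^t/t!$, we obtain
$$\mathbb E_s\Big(\int(L_s-1)\,d\nu_O\Big)^2\le4^{1-D}\sum_{t=0}^{2B}\binom{2B}t(\Lambda\pi)^t\,\mathbb E\omega^t\le4^{1-D}\,\mathbb Ee^{2\beta\omega}.$$
Finally,
$$\mathbb Ee^{2\beta\omega}\le\exp\Big(\frac{2\beta|S|}d+\frac{2\beta^2}d\Big)\le e^{4\beta^2/d}\le e^{D/4}.$$
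The average over $s$ of the last term in (25) is thus at most $2^{1-D}e^{D/8}\le2\cdot2^{-D/2}$. ∎

*Proof of Theorem 2.* Set $\pi=\min\{1,\sqrt{DK}/(12e^\varepsilon B)\}$. Then $\beta\le\sqrt{DK}/6$, which is at most both $\sqrt{dD}/4$ and $d/2$.

Draw $s$ uniformly. Give the WDs in the anchors the encoder $(1,0)$. Give every other WD $j$ the encoder $(1,\chi_{\xi_j})$, with independent uniform $\xi_j$. At least $M/3$ WDs are of the second kind. Fix one of them, WD $i$.

Condition on $(\xi_i,\mathcal B_i)$, and let $S$ be the set of label indices of its informative samples. Each such sample determines one coordinate of $s$, and blank samples reveal nothing. So $s$ is now fixed on $S$ and uniform elsewhere. Since $\mathbb E|S|\le\pi B\le\beta/2$, the event $|S|\le\beta$ has probability at least $1/2$. Assume that it holds.

Order the parties as follows:

- Block $0$ is $\mathcal A_1$.
- Blocks $1,\dots,m$ are the individual WDs outside the anchors, other than $i$.
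- Block $m+1$ contains everyone else, including $\mathcal A_2$ and WD $i$.

Under $\mathbb Q$, the dataset $\mathcal B_i$ has its fixed value and all other datasets follow $P_0$. This law does not depend on the remaining coordinates of $s$. Given $s$, the real law $\mathbb P$ replaces $P_0$ by $P_s$ in blocks $1,\dots,m$.

The blocks before $j$ avoid $\mathcal A_2$ and block $j$. The blocks after $j$ avoid $\mathcal A_1$ and block $j$. By Definition 2, both views in (13) are $(\varepsilon,\delta)$-DP mechanisms of the dataset of block $j$. Lemmas 2 and 3 and condition (15) give
$$\mathbb E_s\,\mathrm{TV}_{\{m+1\}}(\mathbb P,\mathbb Q)\le4M(B\delta+2^{-D/2})\le1/8.\tag{26}$$

From the predictor of WD $i$, define
$$t_l=\tfrac12\,\mathbb E_u\Big[\chi_{\xi_i}(u)\big(\hat F_i(u)[(l,1)]-\hat F_i(u)[(l,-1)]\big)\,\Big|\,u\ne\perp\Big].$$
For the true predictor this quantity equals $s_l$. The inequality $x^2+y^2\ge(x-y)^2/2$ and Jensen's inequality give
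$$\mathcal L_i(\hat F_i)\ge\frac\pi d\sum_l(t_l-s_l)^2\ge\frac\pi d\sum_l\mathbf 1\{\operatorname{sign}t_l\ne s_l\},\tag{27}$$
where $\operatorname{sign}0=1$.

Under $\mathbb Q$, each sign outside $S$ is wrong with probability $1/2$. The expected fraction of wrong signs is therefore at least $1/4$. By (26), it is at least $1/8$ under $\mathbb P$. Removing the conditioning gives $\mathbb E\mathcal L_i(\hat F_i)\ge\pi/16$.

Averaging over WDs, the risk under this prior is at least $\pi/48$. Some instance therefore has at least this risk. ∎

## Appendix E: Proof of Proposition 1

*Lower bounds.* Use the instances (14), with $s$ and all $\xi_i$ independent and uniform.

Without communication, take $\pi=\min\{1,d/(2B)\}$. Even given $\xi_i$, WD $i$ learns at most $d/2$ coordinates of $s$ in expectation. The others remain uniform. By (27), its expected error is at least $\pi/4$.

With a curator, take $\pi=\min\{1,(D-1)/(2B)\}$, and reveal $s$ and all datasets. With probability at least $1/2$, WD $i$ has fewer than $D-1$ informative samples. At least half of $\mathbb F_2^{D-1}$ then lies outside their span. At each such feature, $\chi_{\xi_i}(u)$ remains uniform, so the conditional expected error is at least one. The risk is again at least $\pi/4$.

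*Upper bounds.* Let $\mathcal W_0\subset\mathcal W$ be a $(1/B)$-net in the norm $\|\cdot\|_F/\sqrt K$, with $\ln|\mathcal W_0|\le CK\ln B$. For the net point $W_0$ nearest to $W$, we have $\mathcal L_i(W_0g_i^\star)\le\mu^2/B^2$. Applying (20) to $\{W'g:W'\in\mathcal W_0,\ g\in\mathcal H_i\}$ proves the bound without communication.

The curator uses the exponential mechanism [23], following an approach in [9]. Split each dataset into two nearly equal halves. For each $W'\in\mathcal W_0$, let $F_{i,W'}$ minimize the average of $\psi$ over $\{W'g:g\in\mathcal H_i\}$ on the first half. Let the score of $W'$ be the average of $\psi(F_{i,W'})$ over all second halves.

One dataset changes each score by at most $C/M$. The exponential mechanism therefore selects $\hat W$ with $(\varepsilon,0)$-DP and with expected score within $CK\ln(B)/(M\varepsilon)$ of the minimum. WD $i$ then computes $F_{i,\hat W}$ locally.

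Given the first halves, the mean score of $W'$ equals $\frac1M\sum_i\mathcal L_i(F_{i,W'})$, up to a term independent of $W'$. By Hoeffding's inequality, the expected largest deviation of a score from its mean is at most
$$C\sqrt{\frac{K\ln B}{MB}}\le C\Big(\frac1B+\frac{K\ln B}M\Big).$$
By (20), $\mathbb E\mathcal L_i(F_{i,W_0})\le CD/B$. Adding these three contributions proves the claim. ∎
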